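# Multiple-Source Regression Is Gaussian Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurate one predictor, learned from noisy samples of several sources, can be on all mixtures of those sources. For every bounded class of regression functions, we show that the minimax excess squared loss lies between the risks of a single Gaussian denoising problem at two explicit noise levels. The observation in that problem is a distribution-weighted combination. The result requires no smoothness, convexity or overlap between domains, assumes only a variance bound on the noise, and loses no logarithmic factor. For convex classes that are compact in the uniform norm, the ratio of the regression and denoising risks tends to one. The proof gives two linear transformations, one in each direction, that preserve the mean of an estimator and do not increase its variance. They depend on neither the class nor the target, and they also transfer high-probability guarantees. Finally, we show that the usual two-point and Fano bounds cannot reach this precision, even for convex classes.

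## 1 Introduction

A regression model is often trained on data from several populations and then used on a population whose composition is unknown. Mansour, Mohri and Rostamizadeh (2008, 2009) modeled the target as a mixture of the sources. They proved that if every source has a predictor with loss at most $\epsilon$, then one distribution-weighted combination of these predictors has loss close to $\epsilon$ on every mixture. Hoffman, Mohri and Zhang (2017, 2018) extended this guarantee to stochastic labels and proposed an algorithm for the weights.

These results take $\epsilon$ as given. When labels are noisy, the data of one source can improve predictions on another, so the best achievable accuracy depends jointly on the class, the sources and the sample sizes. We ask what that accuracy is.

Most answers concern particular classes. Rates under covariate shift are known for smoothness classes (Kpotufe and Martinet, 2021; Pathak et al., 2022; Zamolodtchikov, 2026), kernel classes and ellipsoids (Ma et al., 2023; Pathak et al., 2024), and hierarchical classes with several sources (Xu et al., 2026). General theories cover the case where source and target coincide (Yang and Barron, 1999), and the estimation of one linear functional over a convex class (Donoho and Liu, 1991; Polyanskiy and Wu, 2019).

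More is known, often with sharp constants, about recovering a signal from Gaussian noise (Pinsker, 1980; Donoho and Johnstone, 1994; Juditsky and Nemirovski, 2020). The standard link between the two settings is asymptotic equivalence (Brown and Low, 1996; Brown et al., 2002; Reiß, 2008). Those theorems assume a known noise law and smoothness above half the dimension, and equivalence can fail for rougher classes (Efromovich and Samarov, 1996; Brown and Zhang, 1998).

Our main result is that, for the squared loss and an unknown noise law, no regularity is needed. Suppose source $k$ has input distribution $D_k$, sample size $n_k$ and noise variance at most $\sigma_k^2$. Let $\mathcal R$ be the minimax risk over a class of functions bounded by $b<\min_k\sigma_k$. Let $\mathcal G(\mu)$ be the minimax risk of denoising the same class when the Gaussian noise has precision measure $\mu$. Then, for $0<\gamma<1$,

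$$
\mathcal G\Big(\sum_k\frac{n_kD_k}{\sigma_k^2-b^2}\Big)\ \le\ \mathcal R\ \le\ \frac1\kappa\,\mathcal G\Big((1-\gamma)\sum_k\frac{n_kD_k}{\sigma_k^2+b^2}\Big),
$$

whenever $\kappa=1-\sum_ke^{-\gamma^2n_k/2}$ is positive. This holds for every class and every family of targets. The underlying comparison holds separately at each regression function and each test point, so it also transfers oracle inequalities and adaptive guarantees. We derive from it exact asymptotic constants, a rule for replacing one collection of sources by another, and bounds at every confidence level.

Our second result explains why the answer takes the form of a reduction. We construct convex classes for which $n$ examples from any one source give a risk tending to zero, while $n$ examples divided equally among the sources give a constant risk. The usual two-point and Fano bounds cannot behave in this way.

The proofs use classical tools. Gaussian and Poisson functionals have expansions in the same Fock space (Itô, 1956; Last and Penrose, 2011). Unbiased estimation of polynomials by U-statistics or Hermite polynomials is standard in functional estimation (Hoeffding, 1948; Robins et al., 2008; Cai and Low, 2011). Substituting Gaussians for bits in a multilinear polynomial is familiar from invariance principles (Mossel et al., 2010). Comparing experiments through variances is closely related to the $\chi^2$ description of the less-noisy order (Makur and Polyanskiy, 2018). To our knowledge, the resulting two-sided comparison of regression with denoising is new.

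## 2 Problem set-up

Let $\mathcal X$ be a standard Borel space. For a finite measure $\mu$ on $\mathcal X$, we write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L_2(\mu)$. Let $F$ be a nonempty class of measurable functions from $\mathcal X$ to $[-M,M]$.

The learner knows the source input distributions $D_1,\dots,D_p$; Section 3.5 allows estimates instead. It receives independent examples $(X,Y)$, of which $n_k$ come from source $k$. In that source,

$$
X\sim D_k,\qquad \mathbb E[Y\mid X]=f(X),\qquad \operatorname{Var}(Y\mid X)\le\sigma_k^2,
$$

where $f\in F$ is unknown and $\sigma_k>0$. Any noise satisfying these conditions is called *admissible*. Sources with $n_k=0$ may serve as targets, but are omitted from the sums and conditions below.

The excess squared loss of a predictor $h$ on a target input distribution $T$ is $\|h-f\|_T^2$. We fix a family $\mathcal T$ of targets, the main case being all mixtures $D_\lambda=\sum_k\lambda_kD_k$. The minimax risk is

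$$
\mathcal R(F,\mathbf n)=\inf_h\ \sup_{f\in F,\ \text{admissible noise}}\ \sup_{T\in\mathcal T}\ \mathbb E\|h-f\|_T^2,
$$

where the infimum is over randomized learners. The learner is not told which target will be used.

A *Gaussian observation of $f$ with precision $\mu$* is a Gaussian process $(G(u))_{u\in L_2(\mu)}$ with mean $\langle u,f\rangle_\mu$ and covariance $\langle u,v\rangle_\mu$. Equivalently, one sees the coefficients of $f$ in an orthonormal basis of $L_2(\mu)$ with independent $N(0,1)$ errors. We denote its law by $Q_f$ and the corresponding expectation by $\mathbb E_f$. A *denoiser* maps $G$ to a predictor $\phi$, and

$$
\mathcal G(F,\mu)=\inf_\phi\ \sup_{f\in F}\ \sup_{T\in\mathcal T}\ \mathbb E_f\|\phi-f\|_T^2 .
$$

In both problems, clipping predictions to $[-M,M]$ and averaging over internal randomness cannot increase the risk.

The likelihood ratio $dQ_u/dQ_0$ is $\mathcal E_u=\exp(G(u)-\|u\|_\mu^2/2)$. It follows that the sum of independent observations with precisions $\mu_i$ is a sufficient statistic for them, and has precision $\sum_i\mu_i$.

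This sum is the distribution-weighted combination. Indeed, if $\mathcal X$ is finite, an observation with precision $w_kD_k$ is a predictor $h_k$ whose errors $h_k(x)-f(x)$ are independent centered Gaussians of variance $1/(w_kD_k(x))$. The sum of these observations corresponds to

$$
\sum_k\frac{w_kD_k(x)}{\sum_jw_jD_j(x)}\,h_k(x).
$$

We need two elementary facts. The first goes back to Hansen and Torgersen (1974).

**Lemma 1.**
1. If $\|g\|_{\mu'}\le\|g\|_\mu$ for all $g\in\operatorname{span}(F-F)$, then an observation of $f\in F$ with precision $\mu'$ can be simulated from one with precision $\mu$. In particular, $\mathcal G(F,\mu)\le\mathcal G(F,\mu')$.
2. If $F$ is convex and $t\ge1$, then $\mathcal G(F,\mu/t)\le t\,\mathcal G(F,\mu)$.

*Proof.* Translate so that $0\in F$. For the first claim, the identity on $\operatorname{span}F$ defines a contraction $A$ into $L_2(\mu')$. Extend it to $L_2(\mu)$ by continuity and by zero on the orthogonal complement. Let $W$ be an independent observation of $0$ with precision $\mu'$. Then $u\mapsto G(A^*u)+W((I-AA^*)^{1/2}u)$ has the required mean and covariance.

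For the second claim, if $G$ observes $f$ with precision $\mu/t$, then $\sqrt t\,G$ observes $f/\sqrt t\in F$ with precision $\mu$. Denoise it and multiply the result by $\sqrt t$. ∎

Finally, fix a known bounded function $q$ and a number $b$ such that $|f-q|\le b$ almost everywhere under each source, for all $f\in F$. One can always take $q=0$ and $b=M$. For $0<\gamma<1$, set

$$
\mu^-=(1-\gamma)\sum_k\frac{n_kD_k}{\sigma_k^2+b^2},\qquad
\mu^\circ=\sum_k\frac{n_kD_k}{\sigma_k^2},\qquad
\mu^+=\sum_k\frac{n_kD_k}{\sigma_k^2-b^2},
$$

and $\kappa=1-\sum_ke^{-\gamma^2n_k/2}$. Statements involving $\mu^-$ assume $\kappa>0$, and statements involving $\mu^+$ assume $b<\min_k\sigma_k$. Subtracting $q$ from the labels and the functions changes neither problem, so we take $q=0$ in the proofs.

## 3 Theoretical analysis

We first prove the comparison and apply it to mixtures (Section 3.1) and to arbitrary targets (Section 3.2). We then obtain exact constants (Section 3.3) and high-probability guarantees (Section 3.4). Section 3.5 treats estimated input distributions and sources with different regression functions.

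### 3.1 Mixture target distributions

We begin by turning a Gaussian statistic into a statistic of a sample. We use two standard facts (Janson, 1997, Chapters 2–4). First, the span of the $\mathcal E_u$ is dense in $L_4(Q_0)$. Second, by the Wiener–Itô decomposition, each $\phi\in L_2(Q_0)$ has unique symmetric kernels $\phi_j\in L_2(\mu^{\otimes j})$, linear in $\phi$, such that

$$
\mathbb E_f\,\phi=\sum_{j\ge0}\frac{\langle\phi_j,f^{\otimes j}\rangle}{j!}\quad\text{for all }f\in L_2(\mu),
\qquad
\mathbb E_0\,\phi^2=\sum_{j\ge0}\frac{\|\phi_j\|^2}{j!}.
\tag{1}
$$

For points $(X_1,Z_1),\dots,(X_N,Z_N)$ of $\mathcal X\times\mathbb R$, define

$$
\Gamma\phi=\sum_{I\subseteq[N]}\phi_{|I|}\big((X_i)_{i\in I}\big)\prod_{i\in I}Z_i .
\tag{2}
$$

This is a finite sum. The map $\Gamma$ is linear and fixes constants.

**Lemma 2.** Let $(X_i,Z_i)_{i\le N}$ be a Poisson process with finite intensity $\Lambda$, whose first marginal is absolutely continuous with respect to $\mu$. Suppose that, for some $g\in L_2(\mu)$ and all $u\in L_2(\mu)$,

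$$
\int u(x)^2z^2\,d\Lambda\le\|u\|_\mu^2,\qquad
\int u(x)z\,d\Lambda=\langle u,g\rangle_\mu .
\tag{3}
$$

Then every $\phi\in L_4(Q_0)$ satisfies $\mathbb E\,\Gamma\phi=\mathbb E_g\phi$ and $\mathbb E(\Gamma\phi)^2\le\mathbb E_g\phi^2$.

*Proof.* Since $\mathbb E_f\mathcal E_u=e^{\langle u,f\rangle_\mu}$, the kernels of $\mathcal E_u$ are $u^{\otimes j}$. Hence $\Gamma\mathcal E_u=\prod_i(1+u(X_i)Z_i)$.

For any $w\in L_1(\Lambda)$, conditioning on $N$ gives $\mathbb E\prod_i(1+w(X_i,Z_i))=\exp\int w\,d\Lambda$. Thus $\mathbb E\,\Gamma\mathcal E_u=\mathbb E_g\mathcal E_u$. With $A(u,v)=\int u(x)v(x)z^2\,d\Lambda$, we also have

$$
\mathbb E[\Gamma\mathcal E_u\,\Gamma\mathcal E_v]=e^{\langle u+v,g\rangle_\mu}e^{A(u,v)},
\qquad
\mathbb E_g[\mathcal E_u\mathcal E_v]=e^{\langle u+v,g\rangle_\mu}e^{\langle u,v\rangle_\mu}.
$$

The kernel $A$ is positive semidefinite. By (3), so is $C(u,v)=\langle u,v\rangle_\mu-A(u,v)$. The second expression minus the first equals

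$$
e^{\langle u,g\rangle_\mu}\,e^{\langle v,g\rangle_\mu}\,e^{A(u,v)}\sum_{j\ge1}\frac{C(u,v)^j}{j!},
$$

which is a positive semidefinite kernel by the Schur product theorem. This proves the lemma for finite linear combinations of the $\mathcal E_u$.

For general $\phi$, take such combinations $\phi^{(\ell)}$ converging to $\phi$ in $L_4(Q_0)$. They converge in $L_2(Q_g)$ by Cauchy–Schwarz, because $\mathcal E_g\in L_2(Q_0)$. By the case just proved, $\Gamma\phi^{(\ell)}$ is Cauchy in $L_2$. By (1), the kernels converge in $L_2(\mu^{\otimes j})$. Absolute continuity and (2) then give $\Gamma\phi^{(\ell)}\to\Gamma\phi$ in probability. The convergence therefore holds in $L_2$, and both claims pass to the limit. ∎

For the converse, let $P_f$ be the law of the sample in which each label from source $k$ equals $q(X)\pm\sigma_k$ and has conditional mean $f(X)$. This noise is admissible. When the $\sigma_k$ are equal, all sources have the same conditional distribution, as in the basic setting of Hoffman et al. (2017).

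**Lemma 3.** There is a linear map $\Pi$, fixing constants, from bounded statistics of the sample to statistics of an observation with precision $\mu^+$, such that for all $f\in F$,

$$
\mathbb E_f\,\Pi H=\mathbb E_{P_f}H,\qquad \mathbb E_f(\Pi H)^2\le\mathbb E_{P_f}H^2 .
$$

*Proof.* Consider one example $i$, drawn from source $k$. Put $s^2=\sigma_k^2-b^2$, and let $G_i$ have precision $D_k/s^2$. The label takes two values, so every statistic of this example has the form $H=a(X)+c(X)Y$. Define

$$
\Pi_iH=\int a\,dD_k+s^2G_i(c).
$$

Both statistics have mean $\int(a+cf)\,dD_k$. Moreover,

$$
\operatorname{Var}(\Pi_iH)=s^2\|c\|_{D_k}^2\le\int c^2(\sigma_k^2-f^2)\,dD_k=\mathbb E\operatorname{Var}(H\mid X)\le\operatorname{Var}(H).
$$

So the same map $\Pi_i$ is a mean-preserving $L_2$ contraction for every $f$.

Take the $G_i$ independent. A tensor product of Hilbert space contractions is a contraction, so $\bigotimes_i\Pi_i$ has both properties on finite sums of products. Approximate a general $H$ by such sums in $L_2(P_0)$. The approximations converge in every $L_2(P_f)$, since $dP_f/dP_0$ is bounded. Their images thus converge in $L_2$ under every $f$. The limits agree because the Gaussian laws are mutually absolutely continuous.

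Finally, take the conditional expectation given $\sum_iG_i$, which has precision $\mu^+$. By sufficiency, this operation does not depend on $f$. It preserves means and is an $L_2$ contraction. ∎

We apply these maps to the prediction at each test point $x$. The results can be chosen jointly measurable in $x$ and the data, since a measurable map into a separable $L_2$ space has a jointly measurable version.

**Theorem 4.**

(a) For every bounded denoiser $\phi$ with precision $\mu^-$, there is a learner $h$ such that, for all $f\in F$, all admissible noise and all $x\in\mathcal X$,
$$
\mathbb E\,(h(x)-f(x))^2\le\kappa^{-1}\,\mathbb E_f(\phi(x)-f(x))^2 .
$$

(b) For every bounded learner $h$, there is a denoiser $\phi$ with precision $\mu^+$ such that, for all $f\in F$ and all $x\in\mathcal X$,
$$
\mathbb E_f(\phi(x)-f(x))^2\le\mathbb E_{P_f}(h(x)-f(x))^2 .
$$

Consequently, for every family of targets,

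$$
\mathcal G(F,\mu^+)\ \le\ \mathcal R(F,\mathbf n)\ \le\ \kappa^{-1}\,\mathcal G(F,\mu^-).
\tag{4}
$$

*Proof.* (a) Suppose first that source $k$ supplies $N_k$ examples, where the $N_k$ are independent Poisson variables with means $(1-\gamma)n_k$. Give each example from source $k$ the mark $Z=Y/(\sigma_k^2+b^2)$. The pooled marked examples form a Poisson process. Since $\mathbb E[Y^2\mid X]\le\sigma_k^2+b^2$, it satisfies (3) with $\mu=\mu^-$ and $g=f$. Put $h(x)=\Gamma(\phi(x))$. Lemma 2, applied to $\phi(x)-f(x)$, gives the claim without the factor $\kappa^{-1}$.

The actual learner draws the $N_k$ conditionally on the event that $N_k\le n_k$ for all $k$, and uses the first $N_k$ examples of source $k$. The Poisson tail bound gives

$$
\Pr(N_k>n_k)\le e^{n_k(\gamma+\ln(1-\gamma))}\le e^{-\gamma^2n_k/2}.
$$

The event thus has probability at least $\kappa$. Conditioning on it multiplies the expectation of a nonnegative variable by at most $\kappa^{-1}$.

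(b) Average $h$ over its internal randomness, put $\phi(x)=\Pi(h(x))$, and apply Lemma 3 to $h(x)-f(x)$.

Integrating (a) and (b) over $x\sim T$ gives (4). ∎

**Corollary 5.** Suppose $\sigma_k^2\ge2b^2$ and $n_k\ge8\ln(2p)$ for all $k$. Then

$$
\mathcal G(F,2\mu^\circ)\le\mathcal R(F,\mathbf n)\le2\,\mathcal G(F,\mu^\circ/3).
$$

If $F$ is convex, then $\tfrac12\mathcal G(F,\mu^\circ)\le\mathcal R(F,\mathbf n)\le6\,\mathcal G(F,\mu^\circ)$.

*Proof.* With $\gamma=1/2$, we have $\kappa\ge1/2$, $\mu^+\le2\mu^\circ$ and $\mu^-\ge\mu^\circ/3$. Apply (4) and Lemma 1. ∎

Thus, up to absolute constants, learning one predictor for all mixtures is as hard as denoising the distribution-weighted combination with weights $n_k/\sigma_k^2$. Because Theorem 4 is pointwise, any trade-off among mixtures or among classes that is achievable in one problem carries over to the other.

The proof also allows $f(x)$ to be replaced by any real functional of $f$. In particular, after thresholding at $1/2$, a test with error probability $\eta$ transfers to a test with error probability at most $4\eta/\kappa$.

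### 3.2 Arbitrary target distributions

Earlier guarantees for a target outside the mixtures involve its Rényi divergence from them. That divergence is infinite when the target has mass outside the sources. The next result only compares quadratic forms on the class.

**Theorem 6.** Consider a second collection of sources, with parameters $(D'_l,n'_l,\sigma'_l)$ and the same $q$ and $b$. Let $\mu'^+$ and $P'_f$ be defined for it as above. Suppose that

$$
\|g\|_{\mu'^+}\le\|g\|_{\mu^-}\qquad\text{for all }g\in\operatorname{span}(F-F).
$$

Then, for every bounded learner $h'$ using the second collection, there is a learner $h$ using the first such that

$$
\mathbb E\|h-f\|_T^2\le\kappa^{-1}\,\mathbb E_{P'_f}\|h'-f\|_T^2
$$

for all $f\in F$, all admissible noise and all distributions $T$.

*Proof.* Convert $h'$ into a denoiser by Theorem 4(b), and clip it. Simulate its input from an observation with precision $\mu^-$ by Lemma 1, and average over the simulation. Then apply Theorem 4(a). ∎

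For example, assume the conditions of Corollary 5 with all variance bounds equal, and write $n_k=nz_k$ with $\sum_kz_k=1$. Suppose that $|f-q|\le b$ also holds under $T$, and that $\|g\|_T^2\le C\|g\|_{D_z}^2$ on $\operatorname{span}(F-F)$. Then $n\ge6Cn'$ source examples achieve at most twice the minimax risk of $n'$ labeled target examples. This holds for any class, even when $T$ and $D_z$ have disjoint supports.

### 3.3 Exact constants

The gap between $\mu^-$ and $\mu^+$ closes when a preliminary predictor makes $b$ small. Write $\bar D=\sum_kD_k$ and $n=\sum_kn_k$.

**Theorem 7.** Let $F$ be convex and totally bounded in $L_\infty(\bar D)$. Assume that two of its functions differ in $L_2(T)$ for some $T\in\mathcal T$. If $n\to\infty$ with $\min_kn_k/n$ bounded away from zero, then

$$
\frac{\mathcal R(F,\mathbf n)}{\mathcal G(F,\mu^\circ)}\longrightarrow1 .
$$

The proof is in the appendix. The theorem covers every bounded Hölder ball on a compact metric space, whatever its exponent and dimension, with arbitrary sources and targets. The smoothness threshold of asymptotic equivalence therefore plays no role in this minimax risk. There is no conflict with the known counterexamples, since Le Cam equivalence concerns all losses under a specified noise law.

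### 3.4 High-probability guarantees

Lemmas 2 and 3 control only second moments. They apply to all statistics, however, and this is enough to transfer exponentially small failure probabilities.

**Theorem 8.** Fix a distribution $T$, $\epsilon>0$ and $0<\eta<1$.

(a) For every bounded denoiser $\phi$ with precision $\mu^-$, there is a learner $h$ such that, for all $f\in F$ and all admissible noise,
$$
Q_f\big(\|\phi-f\|_T>\epsilon\big)\le\eta
\quad\Longrightarrow\quad
\Pr\big(\|h-f\|_T>200\epsilon\big)\le54\sqrt\eta/\kappa .
$$

(b) For every bounded learner $h$, there is a denoiser $\phi$ with precision $\mu^+$ such that, for all $f\in F$,
$$
P_f\big(\|h-f\|_T>\epsilon\big)\le\eta
\quad\Longrightarrow\quad
Q_f\big(\|\phi-f\|_T>200\epsilon\big)\le54\sqrt\eta .
$$

The proof is in the appendix. Finite variance is known to permit Gaussian-type deviations for the estimation of a mean (Catoni, 2012; Lugosi and Mendelson, 2019). Part (a) gives such a statement for every class and every target.

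### 3.5 Estimated distributions and distinct conditional distributions

Suppose the learner knows only estimates $\widehat D_k$ and a number $\rho$ such that $D_k\le\rho\widehat D_k$. Suppose also that source $k$ has its own regression function $f_k$, with $|f_k-q|\le b$, and conditional variance at most $\sigma_k^2$. Identifying distributions with their densities under a common measure, define

$$
w_k=\frac{(1-\gamma)n_k}{\rho(\sigma_k^2+b^2)},\qquad
\widehat\mu=\sum_kw_k\widehat D_k,\qquad
\tilde f=q+\frac{\sum_kw_kD_k\,(f_k-q)}{\sum_kw_k\widehat D_k}.
$$

**Theorem 9.** For every bounded denoiser $\phi$ with precision $\widehat\mu$, there is a learner $h$, constructed without knowledge of the $D_k$, such that for every distribution $T$ and every target regression function $f_T$,

$$
\mathbb E\|h-f_T\|_T^2\le\kappa^{-1}\,\mathbb E_{\tilde f}\|\phi-f_T\|_T^2 .
$$

*Proof.* Follow the proof of Theorem 4(a) with marks $Z=Y/(\rho(\sigma_k^2+b^2))$. Then

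$$
\int u^2z^2\,d\Lambda\le\sum_k\frac{w_k}{\rho}\|u\|_{D_k}^2\le\|u\|_{\widehat\mu}^2,
\qquad
\int uz\,d\Lambda=\langle u,\tilde f\rangle_{\widehat\mu}.
$$

Apply Lemma 2 to $\phi(x)-f_T(x)$ and integrate over $T$. ∎

With exact densities, $\tilde f$ is the distribution-weighted combination of the $f_k$. With a common regression function $f$,

$$
\tilde f-f=(f-q)\Big(\frac{\sum_kw_kD_k}{\sum_kw_k\widehat D_k}-1\Big).
$$

The shift in the signal is thus the product of the error of the preliminary predictor $q$ and the error of the density estimates.

## 4 Algorithm

The learner of Theorem 4(a) is explicit: draw the $N_k$, rescale the labels, and evaluate (2). This need not be efficient for a general denoiser, but it is efficient for coordinatewise denoisers.

Take $q=0$, and let $e_1,\dots,e_d$ be orthonormal in $L_2(\mu^-)$. Consider $\phi=\sum_i\psi(G(e_i))\,e_i$, where $\psi$ has at most linear growth. Each $\phi(x)$ lies in $L_4(Q_0)$, which is all that the proof of Theorem 4(a) uses.

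Let $\Psi(\theta)=\mathbb E\,\psi(\theta+\xi)$ with $\xi\sim N(0,1)$. By (1), the kernels of $\psi(G(e_i))$ are $\Psi^{(j)}(0)\,e_i^{\otimes j}$. The learner therefore returns

$$
h=\sum_{i=1}^d\Big(\sum_{j=0}^N\Psi^{(j)}(0)\,c_{ij}\Big)e_i,
\qquad\text{where}\qquad
\sum_jc_{ij}t^j=\prod_{l=1}^N\big(1+t\,e_i(X_l)Z_l\big).
$$

Given the numbers $\Psi^{(j)}(0)$, this takes $O(dn^2)$ arithmetic operations.

For soft thresholding at level $\tau$, these numbers are explicit. The even derivatives vanish and $\Psi'(0)=\Pr(|\xi|>\tau)$. For odd $j\ge3$, $\Psi^{(j)}(0)=\sqrt{2/\pi}\,e^{-\tau^2/2}\mathrm{He}_{j-2}(\tau)$, where $\mathrm{He}_j$ is the monic Hermite polynomial.

For $d\ge2$ and $\tau=\sqrt{2\ln d}$, Donoho and Johnstone (1994) proved that

$$
\mathbb E(\psi(\theta+\xi)-\theta)^2\le(2\ln d+1)\big(d^{-1}+\min(\theta^2,1)\big).
$$

Suppose that $f=\sum_i\theta_ie_i$ and that the $e_i$ are also orthogonal in $L_2(T)$, as can be arranged by simultaneous diagonalization. Then Theorem 4(a) gives

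$$
\mathbb E\|h-f\|_T^2\le\frac{2\ln d+1}{\kappa}\sum_i\|e_i\|_T^2\big(d^{-1}+\min(\theta_i^2,1)\big).
$$

The features $e_i$ and the noise need only be square integrable, and $d$ may be much larger than $n$.

## 5 Limits of the analysis

### 5.1 The upper noise level cannot be improved

Take one source, uniform on $[0,1]$, and a target concentrated at a point $x_0\notin[0,1]$. Let $F$ consist of all $f$ with $|f|\le b$ and $f(x_0)=\int_0^1f$. The denoiser $\sigma^2G(1)/n$ shows that $\mathcal G(F,\mu^\circ)\le\sigma^2/n$.

For regression, divide $[0,1]$ into equal cells. Give $f$ independent values $\pm b$ on the cells, with mean $\theta\in[-b,b]$. Labels $\pm\sqrt{\sigma^2+b^2}$ with conditional mean $f$ are admissible. As the number of cells grows with $n$ fixed, $f(x_0)$ tends to $\theta$, and the labels become independent with mean $\theta$. The minimax risk for estimating this mean is $(1+o(1))(\sigma^2+b^2)/n$.

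Hence $\sigma_k^2+b^2$ cannot be reduced in (4), and total boundedness cannot be dropped from Theorem 7.

### 5.2 Dividing the sample among good sources can hurt

**Theorem 10.** For all integers $m\ge2$ and $s\ge1$, there are $p=m^{O(m)}$ sources with $\sigma_k^2=2$, one target, and a convex class bounded by $1$, with the following properties.

- With $sp$ examples from any single source, the minimax risk is at most $18/m$.
- With $s$ examples from every source, the minimax risk is at least $1/4$.

The proof is in the appendix. The second allocation is the average of the $p$ allocations of the first kind. Therefore no quantity that is quasi-convex in $\mu^\circ$ can equal the minimax risk up to absolute constants on all convex classes.

In their usual forms, the two-point and Fano bounds are suprema over priors of nonincreasing functions of $\mathbb E\|f-f'\|_{\mu^\circ}^2$. This expectation is linear in $\mu^\circ$, so these bounds are quasi-convex. They cannot give the precision of Corollary 5.

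## 6 Conclusion

We compared multiple-source regression under the squared loss with Gaussian denoising of a distribution-weighted combination. The comparison holds for every bounded class, has explicit constants, and is asymptotically exact for convex classes that are compact in the uniform norm. It reduces the best achievable accuracy on all mixtures to a Gaussian problem. It does not provide a closed form for that problem, or an efficient denoiser, for every class.

## References

- L. D. Brown, T. T. Cai, M. G. Low and C.-H. Zhang. Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.*, 2002.
- L. D. Brown and M. G. Low. Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.*, 1996.
- L. D. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, 1998.
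- T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
- D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.
- D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- S. Efromovich and A. Samarov. Asymptotic equivalence of nonparametric regression and white noise model has its limits. *Statist. Probab. Lett.*, 1996.
- O. H. Hansen and E. N. Torgersen. Comparison of linear normal experiments. *Ann. Statist.*, 1974.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- J. Hoffman, M. Mohri and N. Zhang. Multiple-source adaptation for regression problems. arXiv:1711.05037, 2017.
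- J. Hoffman, M. Mohri and N. Zhang. Algorithms and theory for multiple-source adaptation. *NeurIPS*, 2018.
- Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- K. Itô. Spectral type of the shift transformation of differential processes with stationary increments. *Trans. Amer. Math. Soc.*, 1956.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. *Electron. J. Statist.*, 2020.
- S. Kpotufe and G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.*, 2021.
- G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields*, 2011.
- G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.
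- C. Ma, R. Pathak and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*, 2023.
- A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory*, 2018.
- Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation with multiple sources. *NIPS*, 2008.
- Y. Mansour, M. Mohri and A. Rostamizadeh. Multiple source adaptation and the Rényi divergence. *UAI*, 2009.
- E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 2010.
- R. Pathak, C. Ma and M. J. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. *ICML*, 2022.
- R. Pathak, M. J. Wainwright and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, 2024.
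- M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.
- Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
- M. Reiß. Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.*, 2008.
- J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
- C. Xu, H. Xu, S. Kumar and D. Wang. Optimal neural estimation for high-dimensional nonparametric regression under multisource covariate shift. arXiv:2610.40331, 2026.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
- P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.

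## A Proofs

### A.1 Proof of Theorem 7

Fix $0<\gamma<1$ and put $b^2=\gamma\min_k\sigma_k^2$. Below, $c>0$ denotes constants that do not depend on $n$, and $n$ is large.

The closure of $F$ in $L_\infty(\bar D)$ is compact. Its inclusion in $L_2(\bar D)$ is continuous and injective, so it has a uniformly continuous inverse. Hence there is $r>0$ such that, for $f,f'\in F$, the bound $\|f-f'\|_{\bar D}\le r$ implies $|f-f'|\le b$ almost everywhere.

Choose a finite $(r/2)$-net $\{q_a\}\subseteq F$ in $L_2(\bar D)$, and let

$$
F_a=\{f\in F:\ |f-q_a|\le b\ \ \bar D\text{-almost everywhere}\}.
$$

Suppose each $\langle q_a,f\rangle_{\bar D}$ is known to within $r^2/8$. Let $\hat a$ minimize the resulting estimate of $\|q_a\|_{\bar D}^2-2\langle q_a,f\rangle_{\bar D}$. Then $\|q_{\hat a}-f\|_{\bar D}^2\le r^2/4+r^2/2$, so $f\in F_{\hat a}$.

In both problems, these finitely many estimates can be obtained with failure probability $e^{-cn}$, uniformly in $f$ and the noise.

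- In regression, use $\lfloor\gamma n_k\rfloor$ examples from each source. The variables $Yq_a(X)$ have bounded variance, so a median of means over blocks of a large fixed size suffices. There remain $n'_k\ge(1-\gamma)n_k$ examples.
- In denoising, sufficiency lets us replace an observation with precision $(1+\gamma)\mu^+$ by independent observations with precisions $\gamma\mu^+$ and $\mu^+$. Since $\gamma\mu^+\ge cn\bar D$, the first gives unbiased Gaussian estimates with variance $O(1/n)$.

Running a clipped, nearly optimal rule for $F_{\hat a}$ on the remaining data gives

$$
\mathcal R(F,\mathbf n)\le\max_a\mathcal R(F_a,\mathbf n')+e^{-cn},
\qquad
\mathcal G(F,(1+\gamma)\mu^+)\le\max_a\mathcal G(F_a,\mu^+)+e^{-cn}.
$$

Apply (4) to each $F_a$ with center $q_a$, and use $F_a\subseteq F$. We have $\mu^+\le\mu^\circ/(1-\gamma)$. The measure $\mu^-$ associated with $\mathbf n'$ is at least $(1-\gamma)^2\mu^\circ/(1+\gamma)$, and the associated $\kappa$ tends to one. Lemma 1 therefore gives

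$$
\frac{1-\gamma}{1+\gamma}\,\mathcal G(F,\mu^\circ)-e^{-cn}
\ \le\ \mathcal R(F,\mathbf n)\ \le\
(1+o(1))\frac{1+\gamma}{(1-\gamma)^2}\,\mathcal G(F,\mu^\circ)+e^{-cn}.
$$

Two functions of $F$ differ on some target, and their Gaussian laws are mutually absolutely continuous, so $\mathcal G(F,\bar D)>0$. Since $\mu^\circ\le O(n)\bar D$, Lemma 1 gives $\mathcal G(F,\mu^\circ)\ge c/n$. The exponential terms are thus negligible. Let $n\to\infty$ and then $\gamma\to0$. ∎

### A.2 Proof of Theorem 8

Let $\hat f$ be the given estimator. Let $\Xi$ be the map $\Gamma$ under Poisson sampling in case (a). In case (b), let it be averaging over internal randomness followed by $\Pi$. We prove the bound $54\sqrt\eta$ in both cases. Conditioning on $N_k\le n_k$ then gives the factor $\kappa^{-1}$ in (a).

Applied coordinatewise, $\Xi$ acts on bounded statistics $U$ with values in a separable Hilbert space. It satisfies $\mathbb E\|\Xi U\|^2\le\mathbb E\|U\|^2$, fixes constants, and commutes almost surely with each fixed bounded linear map.

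We may assume $\eta\le1/324$, since the claim is otherwise trivial. Choose an integer $r\ge1$ with

$$
\eta^{-1/2}/18\le324^r\le18\,\eta^{-1/2}.
$$

Let $L=162$. Let $\zeta$ be a feature map of the positive definite kernel $\exp(-\|g-g'\|_T^2/(2L^2\epsilon^2))$ on $L_2(T)$. Then

$$
\|\zeta(g)-\zeta(g')\|^2\le\min\Big\{2,\frac{\|g-g'\|_T^2}{L^2\epsilon^2}\Big\},
\tag{5}
$$

and $\|\zeta(g)-\zeta(g')\|<1$ implies $\|g-g'\|_T<\sqrt{2\ln2}\,L\epsilon<200\epsilon$.

*The estimator.* Put $V_i=\Xi(\zeta(\hat f)^{\otimes i})$ for $0\le i<2r$, so that $V_0=1$. For $g\in L_2(T)$, define

$$
W_j(g)=\operatorname{Sym}\sum_{i=0}^j\binom jiV_i\otimes(-\zeta(g))^{\otimes(j-i)},
\qquad
S(g)=\max_{r\le j<2r}\|W_j(g)\|,
$$

where $\operatorname{Sym}$ denotes symmetrization. Call $g$ *accepted* if $S(g)<9^{-r}$. Return the first accepted element of a fixed dense sequence in $L_2(T)$, or zero if there is none. The function $S$ is continuous, so such an element exists whenever $f$ is accepted.

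*The function $f$ is accepted with high probability.* Almost surely, $W_j(f)=\Xi((\zeta(\hat f)-\zeta(f))^{\otimes j})$. By (5) and the hypothesis on $\hat f$,

$$
\mathbb E\,S(f)^2\le\sum_{j=r}^{2r-1}(L^{-2j}+2^j\eta)\le2L^{-2r}+4^r\eta .
$$

By Markov's inequality, $f$ is rejected with probability at most $2\cdot324^{-r}+324^r\eta\le54\sqrt\eta$.

*Any two accepted functions are close.* Suppose that $g$ and $g'$ are accepted and that $\Delta=\zeta(g')-\zeta(g)$ has norm at least $1$. Put $\omega=\Delta/\|\Delta\|^2$, so that $\|\omega\|\le1$. Define a linear functional $\ell$ on polynomials in $y$ of degree less than $2r$ by $\ell(y^i)=\langle V_i,\omega^{\otimes i}\rangle$.

Let $t=y-\langle\zeta(g),\omega\rangle$, so that $t-1=y-\langle\zeta(g'),\omega\rangle$. Then

$$
\ell(1)=1,\qquad
\ell(t^j)=\langle W_j(g),\omega^{\otimes j}\rangle,\qquad
\ell((t-1)^j)=\langle W_j(g'),\omega^{\otimes j}\rangle .
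$$

For $r\le j<2r$, the last two quantities are less than $9^{-r}$ in absolute value. Now consider

$$
\pi(t)=\sum_{i=r}^{2r-1}\binom{2r-1}{i}t^i(1-t)^{2r-1-i}.
$$

By the binomial theorem, $\pi(t)+\pi(1-t)=1$. The monomials of $\pi$ have degrees between $r$ and $2r-1$, and the absolute values of its coefficients sum to at most $3^{2r-1}$. Applying $\ell$ gives $1\le2\cdot3^{2r-1}\cdot9^{-r}=2/3$, a contradiction.

Thus, whenever $f$ is accepted, the output is within $200\epsilon$ of $f$. ∎

### A.3 Proof of Theorem 10

*Construction.* Put $L=36m^2$ and $p_1=10m$. For $2\le j\le m$, put $p_j=4L^2p_{j-1}$ and $\beta_j=Lp_{j-1}$. Let $p=p_m$. Note that

$$
\beta_j\le p_j/8,\qquad \beta_j^2/(2p_j)=p_{j-1}/8 .
\tag{6}
$$

Consider the tree whose nodes at depth $j\le m$ are the sequences $u=(v_1,\dots,v_j)$ with $v_i\in\{\pm1\}^{p_i}$. We write $|u|=j$. For a probability distribution $a$ on the leaves, let $a_u$ be the mass below $u$. For $|u|=j-1$ with $2\le j\le m$, and for $k\in[p]$, put

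$$
\theta_{u,k}=\sum_{v\in\{\pm1\}^{p_j}}a_{uv}\,v(k\bmod p_j),
\qquad\text{so that}\qquad|\theta_{u,k}|\le a_u .
$$

The input space consists of $p+m$ disjoint Boolean cubes, each with one $\pm1$ coordinate $\chi_u$ for every node $u$. Source $k$ is uniform on cube $k$. The target $T$ is uniform on the last $m$ cubes. Define

$$
f_a=\sum_{j=2}^m\sqrt{\frac{\beta_j}{sp}}\sum_{|u|=j-1}\theta_{u,k}\,\chi_u\quad\text{on cube }k\le p,
\qquad
f_a=\sum_{|u|=j}a_u\chi_u\quad\text{on cube }p+j.
$$

The class $F=\{f_a\}$ is convex. It is bounded by $1$, because the masses at each depth sum to one and $\sum_j\sqrt{\beta_j/p}\le2/\sqrt8$. Also,

$$
\|f_a-f_{a'}\|_T^2=\frac1m\sum_{|u|\ge1}(a_u-a'_u)^2 .
$$

We apply (4) with $q=0$, $b=1$ and $\gamma=1/2$.

*One source.* With $sp$ examples from source $k$, we have $\mu^-=spD_k/6$ and $\kappa\ge1/2$. For $|u|=j-1$, the observation $G(\chi_u)$ gives an unbiased Gaussian estimate $\hat\theta_u$ of $\theta_{u,k}$ with variance $6/\beta_j=1/(6m^2p_{j-1})$. There are at most $4^{p_{j-1}}$ such nodes. Hence all the errors are at most $1/m$, except with probability

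$$
\sum_{j=2}^m2\cdot4^{p_{j-1}}e^{-3p_{j-1}}\le1/m .
$$

Put $\hat a_u=(|\hat\theta_u|-1/m)_+$ for $1\le|u|<m$, and $\hat a_u=0$ at the leaves. Let $a_u^*$ be the largest mass of a child of $u$. Then $|\theta_{u,k}|\ge2a_u^*-a_u$. When all the errors are at most $1/m$, it follows that, for $1\le|u|<m$,

$$
0\le a_u-\hat a_u\le\min\{a_u,\ 2(a_u-a_u^*)+2/m\}.
$$

Since $\sum_va_{uv}^2\le a_ua_u^*$, this gives

$$
(a_u-\hat a_u)^2\le2\Big(a_u^2-\sum_va_{uv}^2\Big)+\frac{2a_u}{m}.
$$

Sum over these nodes. The first terms telescope to at most $2$, and the second terms total at most $2$. The leaves contribute at most $1$. The denoiser that uses $\hat a$ on the target cubes, clipped to $[-1,1]$, therefore has risk at most $5/m+4/m$. By (4), $\mathcal R\le18/m$.

*All sources.* With $s$ examples from every source, $\mu^+=s\sum_kD_k$. We use the second-moment method (see Ingster and Suslina, 2003). Identify each leaf with the point mass on it. If two leaves $l=(v_j)$ and $l'=(v'_j)$ have a longest common prefix of length $J$, then

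$$
\langle f_l,f_{l'}\rangle_{\mu^+}=\sum_{j=2}^{\min(J+1,m)}\beta_j\,\frac{v_j\cdot v'_j}{p_j}.
$$

For a node $v$ at depth one, let $\bar Q_v$ be the law of the observation when the leaf is uniform below $v$. Take $l$ and $l'$ independent and uniform below $v$. Summing over $J$, and using $\cosh t\le e^{t^2/2}$ and (6), we obtain

$$
\begin{aligned}
\mathbb E_0\Big(\frac{d\bar Q_v}{dQ_0}\Big)^2
&=\mathbb E\,e^{\langle f_l,f_{l'}\rangle_{\mu^+}}
\le\sum_{J=1}^m2^{-(p_2+\dots+p_J)}\,e^{(p_2+\dots+p_J)/8+p_J/8}\\
&\le2^{p_1}\,m\,e^{-(\ln2-1/4)p_1}\le2^{p_1}/4 .
\end{aligned}
$$

Let $(A_v)$ be disjoint events. Two applications of Cauchy–Schwarz give

$$
2^{-p_1}\sum_v\bar Q_v(A_v)\le2^{-p_1}\sum_v\sqrt{2^{p_1}Q_0(A_v)/4}\le\frac12 .
$$

So no rule identifies the first node of a uniform leaf with probability greater than $1/2$. Leaves with different first nodes are at distance $\sqrt2$ in $L_2(T)$. Every denoiser therefore has error at least $\sqrt2/2$ with probability at least $1/2$. Hence $\mathcal G(F,\mu^+)\ge1/4$, and (4) gives $\mathcal R\ge1/4$. ∎
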